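# Learning to Sense: The Sample Complexity of Classification under Acquisition Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier that pays for the precision of its measurements should decide, sample by sample, what to measure and how well. The best policy depends on the data distribution, which has to be learned. We determine how many examples this takes, with the sharp constant in the exponent, when the competitors are *all* adaptive policies of linear measurements in Gaussian noise. Fix an excess error $\varepsilon$ and let the average budget $\beta$ grow. For data in a ball of radius $R$, the worst case over all distributions and dimensions is $\exp((1+o(1))R\sqrt{\beta/(8\varepsilon)})$ examples. For $d$ standardized subgaussian features, with $d$ large, it is $d\exp((1+o(1))\beta/(4\varepsilon))$. Both exponents are values of the capacity of adaptive linear sensing, which we also determine. The lower bounds hold even when the classifier is known and linear.

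## 1. Introduction

The precision of a feature is often bought with a limited resource:

- A radar reduces the noise in a chosen direction by transmitting more energy.
- A programmable imager reduces the noise in a chosen combination of pixels by a longer exposure.
- A system that relies on human ratings reduces their noise by averaging more of them.

Richman and Mannor (2015) observed that when only the average consumption is limited, resources can be moved from one test sample to another. They derived the best two-stage allocation for a known model. For an unknown distribution, they bounded the generalization error of allocations built from a fixed list of basis functions. Their bound shrinks with the budget. A later paper (Richman and Mannor, 2016) notes a similar effect for linear predictors under the square loss.

This suggests a general question. Does the budget alone make dynamic sensing learnable? Let a policy choose its measurement directions, precisions, stopping time and decision as arbitrary functions of what it has seen. Such policies have no finite parametrization, and estimating the distribution in order to choose among them appears to need exponentially many examples in the dimension.

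We show that the budget suffices, and we find its exact price in the exponent. For $\sigma$-subgaussian data of norm at most $R$, set

$$C(T)=\tfrac12\min\{\sigma^2T,\;R\sqrt T\}.\tag{1}$$

We prove three results.

First, $C(T)$ is the capacity of adaptive sensing. Energy $T$ can distinguish $e^{(1+o(1))C(T)}$ signals and no more (Theorem 1). For bounded data, fixed designs fall strictly short of this.

Second, once the training set has about $R^2Te^{C(T)}$ examples, no policy of energy $T$ can tell a random training example from a fresh one, even if the policy was designed using the training set (Theorem 2).

Third, the number of examples needed to come within $\varepsilon$ of the best policy of average budget $\beta$ is

$$R^2\beta\,\exp\Big((1+o(1))\,C\big(\tfrac{\beta}{2\varepsilon}\big)\Big).$$

This is the main result (Theorem 3). The upper bound holds in every dimension, and the lower bound in every sufficiently large one.

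**Related works.** Guarantees for learning to acquire features have relied on restricting the policy. Greiner et al. (2002) bound the number of queries. Trapeznikov and Saligrama (2013) fix the stages and use a class of finite VC dimension at each. Information-guided sensing works from a signal model (Braun et al., 2014), or from an estimated Gaussian covariance (Song et al., 2015). Arias-Castro et al. (2013) prove limits on adaptive sparse recovery, and point out the difficulty of bounding mutual information uniformly over adaptive designs.

For a single channel, about $e^{I}$ random inputs reproduce the output law, where $I$ is the mutual information. This is the soft-covering phenomenon (Wyner, 1975; Han and Verdú, 1993). A stronger version permits a union bound over exponentially many channels (Goldfeld et al., 2016). For one isotropic Gaussian channel, Goldfeld et al. (2020) obtain convergence rates whose constants are exponential in the dimension. Theorem 2 is a soft-covering result that is uniform over all adaptive channels of a given energy.

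Several of our tools are classical. The potential in Lemma 1 is that of the least-mean-squares algorithm (Cesa-Bianchi et al., 1996), and for bounded data the bound $R\sqrt T/2$ on expected information is a short consequence of it. The proof of Theorem 2 uses PAC-Bayesian perturbation (Langford and Shawe-Taylor, 2002; Catoni, 2007). Our capacity-achieving policy repeatedly magnifies the region of uncertainty, as in feedback coding (Horstein, 1963; Shayevitz and Feder, 2011). There, however, a transmitter may re-encode its message at every step. Here the signal is fixed, and every magnification must be a cheap linear functional of it. To our knowledge, the three theorems are new.

Section 2 defines the model and Section 3 finds the capacity. Section 4 treats the unknown distribution. Section 5 works out special cases, and Section 6 concludes.

## 2. Model Formulation

A sample $(X,Y)\in\mathbb R^d\times\{-1,1\}$ is drawn from a distribution $D$. A *policy* draws a random seed. At step $t$ it chooses $a_t\in\mathbb R^d$ as a measurable function of the seed and its earlier observations, and observes

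$$o_t=\langle a_t,X\rangle+Z_t .$$

The $Z_t$ are fresh independent standard normal variables. The *transcript* $\omega$ consists of the seed and the observations, and it determines the output. The *energy* used is $\sum_t|a_t|^2$. Each policy has a finite number of steps, but there is no common bound on this number. A policy stops early by choosing $a_t=0$.

Write $\mathrm{err}_D(\pi)$ for the probability that the output differs from $Y$, and $\mathrm{cost}_D(\pi)$ for the expected energy. The benchmark is

$$\mathrm{OPT}_D(\beta)=\inf\{\mathrm{err}_D(\pi):\mathrm{cost}_D(\pi)\le\beta\}.$$

Let $\Pi_T$ be the set of policies whose energy never exceeds $T$. We call $X$, or $D$, *$(R,\sigma)$-admissible* if

$$|X|\le R\ \text{ a.s.},\qquad \mathbb E e^{\langle v,X-\mathbb EX\rangle}\le e^{\sigma^2|v|^2/2}\quad\text{for all }v.$$

By Hoeffding's lemma, the second condition is automatic when $\sigma=R$. Nothing is assumed about the labels.

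A learner knows $R,\sigma,\beta,\varepsilon$ and receives $n$ independent noiseless samples from $D$. It *succeeds* if it returns a policy with

$$\mathrm{cost}_D(\hat\pi)\le\beta,\qquad \mathrm{err}_D(\hat\pi)\le\mathrm{OPT}_D(\beta)+\varepsilon .$$

Let $n^*$ be the least $n$ for which some learner succeeds with probability at least $2/3$ on every admissible $D$.

Logarithms are natural. Given $T$, we write $C=C(T)$ and

$$\lambda=2C/T=\min\{\sigma^2,R/\sqrt T\}.$$

Two reductions will be used.

*Small steps.* A measurement $a$ can be replaced by $k$ measurements $a/\sqrt k$. Their sum divided by $\sqrt k$ has the law of the original observation, and the energy is unchanged. So in bounding what $\Pi_T$ can do, we may assume $|a_t|^2\le h$ for any chosen $h>0$.

*Centering.* Translating $X$ by a fixed vector changes each observation by a known amount, and maps $\Pi_T$ onto itself. When $\lambda=\sigma^2$ (the *subgaussian case*) we translate so that $\mathbb EX=0$. Otherwise (the *bounded case*) we do not translate. Either way, $|X|\le2R$.

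**An example.** Measuring a unit-norm score $\langle w,X\rangle$ with noise variance $1/r$ means taking $a=\sqrt r\,w$, and costs $r$. This is the Gaussian model of Richman and Mannor (2015). A coarse measurement of the score, followed by a second one whose precision depends on the first, is a two-step policy. We charge for both steps. Allocating precision among individual features corresponds to taking each $a_t$ along a coordinate axis.

## 3. Finding the Capacity of a Budget

For $s\ge1$ define

$$K=C+2\sqrt{Cs}+3s,\qquad U=32(1+C)^3e^s.$$

**Theorem 1.**

(a) *Let $X$ be $(R,\sigma)$-admissible, and let $W$ be jointly distributed with $X$ and uniform on $M$ values. For every $s\ge1$, a policy in $\Pi_T$ guesses $W$ with probability at most $e^K/M+5e^{-s}$.*

(b) *For every $\eta\in(0,1)$ there is $A=A(\eta)$ such that the following holds whenever $C\ge A$. In some dimension at most $C^A$, there are a centered $(R,\sigma)$-admissible $X$ and a function $W$ of $X$, uniform on $M\ge e^{(1-\eta)C}$ values, such that a policy in $\Pi_T$ guesses $W$ with probability at least $1-1/C$.*

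Both (a) and the learning bound rest on the next lemma. Let $P_x$ be the law of the transcript given $X=x$.

**Lemma 1.** *Let $X$ be admissible, with the centering convention above, and let $s\ge1$. If $h$ is small enough, then for every policy in $\Pi_T$ with $|a_t|^2\le h$ there is a law $Q$ on transcripts such that*

$$L_\omega(x):=\frac{dP_x}{dQ}(\omega)=\exp\big(c+\langle b,x\rangle-\tfrac12\langle x,\Lambda x\rangle\big).\tag{2}$$

*Here $c,b,\Lambda$ are functions of $\omega$, with $\Lambda\succeq0$ and $\operatorname{tr}\Lambda\le T$. Under the true law of $(X,\omega)$, with probability at least $1-5e^{-s}$,*

$$L_\omega(X)\le e^K,\qquad\langle X,\Lambda X\rangle\le U,\qquad|b|^2\le UT.\tag{3}$$

*Proof.* **Part 1: the reference law.** Set $w_1=0$ and

$$r_t=o_t-\langle a_t,w_t\rangle,\qquad w_{t+1}=w_t+\lambda r_ta_t,$$

and let $w$ be the last iterate. Let $Q$ be the law of the transcript when the policy is fed $o_t=\langle a_t,w_t\rangle+Z_t$. Dividing Gaussian densities gives (2), with $b=\sum o_ta_t$ and $\Lambda=\sum a_ta_t^\top$.

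Under the true law, put

$$e_t=\langle a_t,X-w_t\rangle,\qquad V=\sum e_t^2,\qquad G=\sum e_tZ_t.$$

Then $r_t=e_t+Z_t$ and $\log L_\omega(X)=V/2+G$. Telescoping $|X-w_t|^2$ gives

$$S:=\frac{|X|^2-|X-w|^2}{2\lambda}=V+G-\frac\lambda2\sum|a_t|^2r_t^2.\tag{4}$$

**Part 2: five events.** Take a small $\kappa>0$, and set $v=(C+s+\kappa)/(\frac12-\kappa)$ and $\vartheta=\sqrt{2s/v}$. We claim that each of the following fails with probability at most $e^{-s}$:

1. $(1-\kappa)V+G\le S+C+\kappa$.
2. $S\le V/2+G+s$ in the subgaussian case, and $S\le C$ in the bounded case.
3. $G\le\vartheta V/2+s/\vartheta$.
4. $-G\le V/4+2s$.
5. $\max_t|\sum_{i\le t}a_iZ_i|^2\le Te^s$.

For the first, note that

$$\sum|a_t|^2r_t^2\le(1+\sqrt h)\sum|a_t|^2Z_t^2+(h+\sqrt h)V.$$

The martingale $\sum|a_t|^2(Z_t^2-1)$ has second moment at most $2hT$. Since $\lambda T/2=C$, the claim follows from (4) and Chebyshev's inequality once $h$ is small.

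For the second, the bounded case has $S\le R^2/(2\lambda)=C$ always. In the subgaussian case $S=\langle X,w\rangle/\sigma^2-|w|^2/(2\sigma^2)$, and $w$ depends only on $\omega$. Therefore

$$\mathbb E\big[e^S/L_\omega(X)\big]=\int\mathbb E_X[e^S]\,dQ\le1,$$

and Markov's inequality applies.

The third and fourth hold because $\exp(uG-u^2V/2)$ has mean one for every real $u$. The fifth is Doob's inequality, as $\mathbb E|\sum a_tZ_t|^2\le T$.

**Part 3: consequences.** Assume all five events. If $V\le v$, event 3 gives

$$\log L_\omega(X)\le v/2+\sqrt{2vs}.$$

As $\kappa\to0$ the right side tends to $C+s+2\sqrt{(C+s)s}<K$, so it is at most $K$ for small $\kappa$. In the subgaussian case, events 1 and 2 force $V\le v$. In the bounded case with $V>v$, they give

$$V/2+G\le2C+\kappa-(\tfrac12-\kappa)V<C-s.$$

This proves the first bound in (3).

For small $\kappa$ we also have $V\le3(C+s)$. In the subgaussian case this follows from $V\le v$. In the bounded case, events 1, 2 and 4 give $(\frac34-\kappa)V\le2C+2s+\kappa$.

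Put $B=\sqrt{3(C+s)}+e^{s/2}$. Cauchy–Schwarz and event 5 give $|w_t|\le\lambda\sqrt T B$. Hence

$$\langle X,\Lambda X\rangle^{1/2}\le\sqrt V+\sqrt T\max_t|w_t|\le(1+2C)B,$$

$$|b|\le\sqrt{T\langle X,\Lambda X\rangle}+\sqrt{Te^s}\le2(1+C)B\sqrt T.$$

Finally, $4(1+C)^2B^2\le U$. □

*Proof of Theorem 1.* Part 1 proves (a). Parts 2–5 construct the signals and the policy for (b).

**Part 1: the converse.** Let $\hat W(\omega)$ be the guess. Changing measure to $Q$, under which $\omega$ is independent of $(X,W)$, gives

$$\mathbb P\big(\hat W=W,\ L_\omega(X)\le e^K\big)\le e^K/M.$$

Now apply Lemma 1.

**Part 2: one block of the signal.** Let $N$ be a large integer and $\ell=\log N$. For $\zeta$ uniform on the complex unit circle, define

$$\Phi(\zeta)=\sqrt{2\lambda}\,\big(\zeta^k/\sqrt k\big)_{k=1}^N\in\mathbb C^N=\mathbb R^{2N}.$$

This vector is centered, and $|\Phi|^2\le2\lambda(1+\ell)$.

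The first Lebedev–Milin inequality (Duren, 1983, §5.1), combined with Parseval's identity, states that every polynomial $f(\zeta)=\sum_{k\ge1}\alpha_k\zeta^k$ satisfies

$$\mathbb Ee^{2\operatorname{Re}f(\zeta)}\le\exp\Big(\sum_k k|\alpha_k|^2\Big).$$

Taking $\alpha_k=\bar v_k\sqrt{\lambda/(2k)}$ gives $\mathbb Ee^{\langle v,\Phi\rangle}\le e^{\lambda|v|^2/2}$.

**Part 3: the sensors.** An automorphism of the unit disk has the form

$$g(\zeta)=e^{i\phi}\frac{\zeta-p}{1-\bar p\zeta}=g(0)+\sum_{k\ge1}c_k\zeta^k,\qquad c_k=e^{i\phi}(1-|p|^2)\bar p^{\,k-1},$$

with $|p|<1$. Whatever the value of $p$, we have $\sum k|c_k|^2=1$.

Let $g^{[N]}$ be the series truncated at degree $N$. The real and imaginary parts of $g^{[N]}(\zeta)-g(0)$ are linear functionals of $\Phi(\zeta)$, each of squared norm at most $1/(2\lambda)$. Thus, for any $h>0$, energy at most $h/\lambda$ buys the observation

$$y=\sqrt h\,g^{[N]}(\zeta)+Z,\tag{5}$$

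where $Z$ has independent standard normal real and imaginary parts.

On the circle, $|g'(\zeta)|=(1-|p|^2)/|\zeta-p|^2$. Using $1-|p|\le|\zeta-p|$, and summing the geometric tail, we get

$$|\zeta-p|\le\frac2{|g'(\zeta)|},\qquad|g(\zeta)-g^{[N]}(\zeta)|^2=|g'(\zeta)|(1-|p|^2)|p|^{2N}\le\frac{|g'(\zeta)|}N.\tag{6}$$

So a large derivative locates $\zeta$, and truncation is harmless until the derivative approaches $N$.

**Part 4: the policy.** Start with the identity map $g_0$. Given $g_t$, observe (5) with $g=g_t$. Let $z=\sqrt h\,y/2$ if this number has modulus at most $1/2$, and $z=0$ otherwise. Set

$$g_{t+1}=\frac{g_t-z}{1-\bar zg_t}.$$

Fix $\zeta$. First consider the *ideal* process, which has $g$ in place of $g^{[N]}$ in (5). By the chain rule, $\log|g_t'(\zeta)|$ has increments

$$\log\frac{1-|u|^2}{|1-u|^2}=2\operatorname{Re}u+\operatorname{Re}u^2-|u|^2+O(|u|^3),\qquad u=z\,\overline{g_t(\zeta)}.$$

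Since $|g_t(\zeta)|=1$ and the noise is rotation invariant, the successive values of $u$ are i.i.d. Each is distributed as $(h+\sqrt hZ)/2$, reset to zero if its modulus exceeds $1/2$. The increments are therefore i.i.d. and at most $\log3$ in absolute value. Their mean is

$$\mu=h+\frac{h^2}4-\frac{h^2+2h}4+O(h^{3/2})=\frac h2+O(h^{3/2}).$$

Let $\kappa=\eta/5$, and fix $h=h(\kappa)$ with $\mu\ge(1-\kappa)h/2$. Run $t_0=\lfloor(1-2\kappa)\ell/\mu\rfloor$ steps. Then $t_0h\le2\ell$, so the energy is at most $2\ell/\lambda$.

By Hoeffding's maximal inequality, the walk stays within $\kappa\ell$ of its mean with probability at least $1-2N^{-\chi}$, for some $\chi=\chi(\kappa)>0$. In that case

$$\max_{t\le t_0}|g_t'(\zeta)|\le N^{1-\kappa},\qquad|g_{t_0}'(\zeta)|\ge N^{1-3\kappa}/3.\tag{7}$$

To pass to the real process, consider a hybrid that follows (5) until $|g_t'(\zeta)|$ first exceeds $N^{1-\kappa}$ and is ideal afterwards. The real and hybrid processes give (7) the same probability. By (6) and the chain rule for relative entropy, the divergence between the ideal and hybrid processes is at most $t_0hN^{-\kappa}/2\le\ell N^{-\kappa}$. By Pinsker's inequality, the real process satisfies (7) with probability at least $1-2N^{-\chi}-\sqrt{\ell N^{-\kappa}}$.

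On (7), the zero $p$ of $g_{t_0}$ satisfies $|\zeta-p|\le6N^{3\kappa-1}$. Divide the circle into $\lceil N^{1-4\kappa}\rceil$ equal arcs, and guess the arc containing $p/|p|$. On (7) this guess can be wrong only if $\zeta$ is within $O(N^{3\kappa-1})$ of an endpoint, which has probability $O(N^{-\kappa})$. So, for some $\chi'=\chi'(\kappa)>0$ and all large $N$, the arc of $\zeta$ is found with probability at least $1-N^{-\chi'}$.

**Part 5: many blocks.** Take $N=\lceil C^{2/\chi'}\rceil$. Let $X$ consist of $J=\lfloor C/(1+\ell)\rfloor$ independent blocks, and let $W$ list their arcs. Then

$$|X|^2\le2\lambda C=\lambda^2T\le R^2.$$

By independence and $\lambda\le\sigma^2$, the vector $X$ is admissible. Sensing the blocks in turn uses energy at most $2J\ell/\lambda\le T$, and fails with probability at most $JN^{-\chi'}\le1/C$. For large $C$ we have $\log M\ge(1-4\kappa)J\ell\ge(1-\eta)C$. The dimension $2NJ$ is polynomial in $C$. □

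**Remark 1.** Adaptivity is needed to reach the capacity. Consider a fixed design with $\Lambda=\sum a_ta_t^\top$, and let $s_i$ be the singular values of $\Lambda^{1/2}\operatorname{Cov}(X)^{1/2}$. Then $\sum s_i\le R\sqrt T$. The Gaussian maximum-entropy bound and the inequality $\log(1+s^2)\le0.806\,s$ give

$$I(X;\omega)\le\tfrac12\sum\log(1+s_i^2)\le0.403\,R\sqrt T.$$

By Fano's inequality, fixed designs asymptotically need more than $1.5$ times the energy to distinguish as many signals in a ball.

## 4. Unknown Data Distribution

Let $D_n$ be the empirical distribution of the training set. Write $\mathbb P_D^\pi$ for the joint law of $(\omega,Y)$ when $\pi$ is run on a sample from $D$.

**Theorem 2.** *There is a universal constant $A$ with the following property. Let $D$ be $(R,\sigma)$-admissible, let $\gamma,\delta\in(0,1/2)$, and suppose that*

$$n\ge\Big(\frac{1+C}\gamma\Big)^A\Big(R^2T+\log\frac1\delta\Big)\exp\Big(C+A\sqrt{C\log(1/\gamma)}\Big).\tag{8}$$

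*Then, with probability at least $1-\delta$,*

$$\sup_{\pi\in\Pi_T}\mathrm{TV}\big(\mathbb P_D^\pi,\mathbb P_{D_n}^\pi\big)\le\gamma .$$

*Proof.* However complicated a policy is, its likelihood ratios lie in the single family (2). We prove a one-sided uniform bound for a truncation of this family, and then integrate it over transcripts.

**Part 1: the claim.** Put $\alpha=\gamma/100$ and $s=\log(1/\alpha)$. Take $K,U$ as in Section 3, and let $H=e^K$. Consider triples $\tau=(c,b,\Lambda)$ with $|b|^2\le UT$, $\Lambda\succeq0$ and $\operatorname{tr}\Lambda\le T$. Let $L_\tau$ be the function in (2), let $u(x)=\langle x,\Lambda x\rangle$, and set

$$f_\tau(x)=L_\tau(x)\,\mathbf 1\{\alpha\le L_\tau(x)\le H,\ u(x)\le U\}.$$

Write $D[\cdot]$ for expectation under $D$, and $\mathbf 1_y$ for the indicator of $Y=y$. We claim that, with probability at least $1-\delta$, for all such $\tau$ and both labels $y$,

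$$D[f_\tau\mathbf 1_y]\le e^{9\alpha}\big(D_n[L_\tau\mathbf 1_y]+2\alpha\big).\tag{9}$$

This is trivial if $f_\tau$ vanishes on the ball of radius $2R$. We may therefore assume $|c|\le c_{\max}:=K+U+2R\sqrt{UT}$.

**Part 2: random approximation.** Set

$$q=\log(4H/\alpha),\qquad\rho^2=\frac{\alpha^2}{8R^2q},\qquad k=\Big\lceil\frac{128U^2q}{\alpha^2}\Big\rceil .$$

For a parameter $\varphi=(c',b',v_1,\dots,v_k)$, define $u_\varphi(x)=\frac1k\sum_i\langle v_i,x\rangle^2$ and

$$F_\varphi(x)=\min\big\{H,\ e^{c'+\langle b',x\rangle-u_\varphi(x)/2}\big\}\,\mathbf 1\{u_\varphi(x)\le3U\}.$$

To each $\tau$ attach a law $\nu_\tau$ on $\varphi$. Under it, $c'$ is a multiple of $\alpha$ nearest to $c$, and independently $b'\sim\mathcal N(b,\rho^2I)$ and $v_i\sim\mathcal N(0,\Lambda+\rho^2I)$.

Fix $x$ with $|x|\le2R$. The variable $\langle b'-b,x\rangle$ is centered normal, with variance $\rho^2|x|^2\le\alpha^2/(2q)$. Also $u_\varphi(x)=(u(x)+\rho^2|x|^2)\,\xi$, where $k\xi$ is chi-squared with $k$ degrees of freedom. Recall that $\mathbb P(|\xi-1|>t)\le2e^{-kt^2/8}$ for $0<t<1$. Hence, outside an event of probability at most $4e^{-q}=\alpha/H$,

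$$|\langle b'-b,x\rangle|\le\alpha,\qquad|\xi-1|\le\frac\alpha{4U}.$$

Suppose these two bounds hold. If $u(x)\le U$, then $u_\varphi(x)\le3U$. If $u_\varphi(x)\le3U$, then $u(x)\le4U$ and $|u_\varphi(x)-u(x)|\le3\alpha$, so the exponents in $F_\varphi$ and $L_\tau$ differ by at most $3\alpha$. It follows that $e^{-3\alpha}f_\tau(x)\le F_\varphi(x)\le e^{3\alpha}L_\tau(x)$.

Since $0\le F_\varphi\le H$ always, averaging gives

$$(1-\alpha)e^{-3\alpha}f_\tau(x)\le\mathbb E_{\nu_\tau}F_\varphi(x)\le e^{3\alpha}L_\tau(x)+\alpha.\tag{10}$$

**Part 3: uniformity.** Define a prior $\nu_0$ with independent components. Under it, $c'$ is uniform on $\alpha\mathbb Z\cap[-c_{\max}-\alpha,c_{\max}+\alpha]$, and $b',v_1,\dots,v_k$ are $\mathcal N(0,\rho^2I)$. The formula for the divergence between Gaussians gives

$$\mathrm{KL}(\nu_\tau\|\nu_0)\le E:=\log\Big(\frac{2c_{\max}}\alpha+3\Big)+\frac{(U+k)T}{2\rho^2}.$$

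The dimension does not appear, and $E\le((1+C)/\gamma)^{O(1)}(1+R^2T)$.

By convexity, $e^{-\alpha t}\le1-(1-e^{-\alpha})t$ on $[0,1]$. So for fixed $\varphi$ and $y$,

$$\mathbb E\exp\Big(\frac nH\big\{(1-e^{-\alpha})D[F_\varphi\mathbf 1_y]-\alpha D_n[F_\varphi\mathbf 1_y]\big\}\Big)\le1.$$

Integrate over $\nu_0$ and apply Markov's inequality. Then use the variational inequality $\mathbb E_\nu\Psi\le\mathrm{KL}(\nu\|\nu_0)+\log\mathbb E_{\nu_0}e^\Psi$. With probability at least $1-\delta$, for all $\tau$ and both $y$,

$$(1-e^{-\alpha})\,\mathbb E_{\nu_\tau}D[F_\varphi\mathbf 1_y]\le\alpha\,\mathbb E_{\nu_\tau}D_n[F_\varphi\mathbf 1_y]+\frac{H(E+\log(2/\delta))}n.$$

Since $H=\alpha^{-3}e^{C+2\sqrt{Cs}}$, condition (8) with a large enough $A$ makes the last term at most $\alpha^2$. Now (9) follows from (10), using $1-e^{-\alpha}\ge\alpha e^{-\alpha}$ and $1-\alpha\ge e^{-2\alpha}$.

**Part 4: back to policies.** Fix a training set that satisfies (9). Take any policy in $\Pi_T$, and split its steps so that Lemma 1 applies. Splitting cannot decrease the total variation distance.

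Under $D$, the event $L_\omega(X)<\alpha$ has probability at most $\alpha$, and (3) fails with probability at most $5\alpha$. Thus, for every event $\mathcal E$ of pairs $(\omega,y)$,

$$\begin{aligned}\mathbb P_D^\pi(\mathcal E)&\le6\alpha+\sum_y\int_{|b|^2\le UT}\mathbf 1_{\mathcal E}(\omega,y)\,D[f_{\tau(\omega)}\mathbf 1_y]\,dQ\\&\le6\alpha+e^{9\alpha}\big(\mathbb P_{D_n}^\pi(\mathcal E)+4\alpha\big)\le\mathbb P_{D_n}^\pi(\mathcal E)+\gamma .\end{aligned}$$

As $\mathcal E$ is arbitrary, the theorem follows. □

We can now prove the main result.

**Theorem 3.** *Fix $\varepsilon\in(0,1/2)$ and $\eta\in(0,1)$. There is $A=A(\varepsilon,\eta)$ such that the following holds for all $R,\sigma,\beta>0$. Put $T=\beta/(2\varepsilon)$ and $C=C(T)$, and suppose that $C\ge A$. Then, in every dimension,*

$$n^*\le R^2\beta\,e^{(1+\eta)C}.$$

*In every dimension $d\ge\max\{R^2/\sigma^2,C^A\}$,*

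$$n^*\ge R^2\beta\,e^{(1-\eta)C}.$$

*The lower bound holds even if the learner is told that $Y$ is the sign of the last coordinate of $X$.*

*Proof.* Part 1 gives the learner. Parts 2–4 build hard distributions, exhibit a good policy for each, and show that few examples cannot reveal one.

**Part 1: the learner.** Let $\kappa=\eta/2$ and $T_1=(1+\kappa)T$, so that $C(T_1)\le(1+\kappa)C$. Let $\gamma$ be small in terms of $\varepsilon$ and $\eta$. Apply Theorem 2 with $T_1$, $\gamma$ and $\delta=1/3$. Since $R^2T\ge4C^2$, at most $R^2\beta e^{(1+\eta)C}$ examples are required when $C$ is large.

On the resulting event, every policy in $\Pi_{T_1}$ has empirical error within $\gamma$ of its true error, and empirical cost within $\gamma T_1$ of its true cost. The learner minimizes the empirical error, to within $\gamma$, over

$$\{\pi\in\Pi_{T_1}:\mathrm{cost}_{D_n}(\pi)\le\beta-\gamma T_1\}.\tag{11}$$

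Its output $\hat\pi$ has true cost at most $\beta$.

Take a policy with true cost at most $\beta$ and error at most $\mathrm{OPT}_D(\beta)+\gamma$, and modify it twice. First, if the next measurement would raise the energy above $T_1$, stop and toss a fair coin. By Markov's inequality, this adds at most $\beta/(2T_1)=\varepsilon/(1+\kappa)$ to the error. Second, with probability $2\gamma T_1/\beta=\gamma(1+\kappa)/\varepsilon$, skip all measurements and guess.

The modified policy has true cost at most $\beta-2\gamma T_1$, so it belongs to (11). Therefore

$$\mathrm{err}_D(\hat\pi)\le\mathrm{OPT}_D(\beta)+\frac\varepsilon{1+\kappa}+\frac{\gamma(1+\kappa)}\varepsilon+4\gamma\le\mathrm{OPT}_D(\beta)+\varepsilon .$$

**Part 2: the hard distributions.** Now let $\kappa=\min\{\eta/6,1-2\varepsilon\}$. Multiply each of $R^2$, $\sigma^2$ and $T$ by $1-2\kappa$. The corresponding capacity lies between $(1-4\kappa)C$ and $C$. For these parameters, Theorem 1(b) gives a vector $X'$ and an index $W$ that is uniform on $M\ge e^{(1-5\kappa)C}$ values.

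Keep $\lambda=2C/T$, and note that $R^2/\lambda=\max\{R^2/\sigma^2,2C\}$. Let $m=\lfloor\kappa R^2/\lambda\rfloor$, which tends to infinity with $C$. Independently of $X'$, draw $X''$ uniformly from the sphere of radius $\sqrt{m\lambda/2}$ in $\mathbb R^m$. The even moments of its one-dimensional marginals are at most those of $\mathcal N(0,\lambda/2)$, so $X''$ is $\sqrt{\lambda/2}$-subgaussian.

Given unit vectors $\theta_1,\dots,\theta_M\in\mathbb R^m$ and a small $\Delta>0$, set

$$Y=\operatorname{sign}\langle\theta_W,X''\rangle,\qquad X=(X',X'',0,\dots,0,\Delta Y).$$

The assumption on $d$ leaves room for these coordinates. The pair $(X',X'')$ has squared norm at most $(1-\kappa)R^2$ and is $\sigma\sqrt{1-2\kappa}$-subgaussian. The label is a fair sign. Hölder's inequality with exponents $1/(1-2\kappa)$ and $1/(2\kappa)$ then shows that $X$ is $(R,\sigma)$-admissible when $\Delta^2\le\kappa\min\{R^2,\sigma^2\}$. We also require $\Delta\sqrt\beta\le\varepsilon\kappa$.

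**Part 3: a good policy.** A policy that knows the vectors $\theta_w$ can spend $(1-2\kappa)T$ to find $W$. It then spends $\kappa T$ measuring $X''$ along $\theta_W$, and reports the sign. The signal in this last measurement is $\sqrt{\kappa C}$ times a variable that tends in law to a standard normal. So the error is $o(1)$ as $C\to\infty$.

Run this policy with probability $2\varepsilon/(1-\kappa)\le1$, and toss a coin otherwise. The cost is at most $2\varepsilon T=\beta$. Hence, for large $C$,

$$\mathrm{OPT}_D(\beta)+\varepsilon\le\frac12-\frac{\varepsilon\kappa}{1-\kappa}+o(1)\le\frac12-\varepsilon\kappa .\tag{12}$$

**Part 4: few examples give no advantage.** Let $\psi(X',X'')\in[-1,1]$ be the expected output of the learned policy when the last coordinate of its input is replaced by zero. Suppose that the learner succeeds. Its policy costs at most $\beta$, so the divergence of the true joint law of $(X',X'',\omega)$ from the law with that coordinate zeroed is at most $\Delta^2\beta/2$. By Pinsker's inequality and (12),

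$$\mathbb E_D[Y\psi]\ge2\varepsilon\kappa-\Delta\sqrt\beta\ge\varepsilon\kappa.\tag{13}$$

Now draw the $\theta_w$ independently and uniformly from the unit sphere. We have

$$\mathbb E_D[Y\psi]=\frac1M\sum_w\Gamma_w(\theta_w),\qquad\Gamma_w(\theta)=\mathbb E\big[\psi(X',X'')\operatorname{sign}\langle\theta,X''\rangle\mid W=w\big].$$

For fixed $\psi$, the function $\Gamma_w$ is odd. It is also 1-Lipschitz, because

$$|\Gamma_w(\theta)-\Gamma_w(\theta')|\le\tfrac2\pi\angle(\theta,\theta')\le|\theta-\theta'|.$$

By concentration on the sphere (Vershynin, 2018, Theorem 5.1.4), a centered 1-Lipschitz function of a uniform unit vector in $\mathbb R^m$ is $O(m^{-1/2})$-subgaussian.

Fix $w$. Condition on the training vectors $(X_i',X_i'')$, on the learner's randomness, and on all $\theta_{w'}$ with $w'\ne w$. Then $\theta_w$ is still uniform. If $n_w$ training examples have index $w$, the learner sees $\theta_w$ only through their $n_w$ labels. So $\psi$ is one of at most $2^{n_w}$ fixed functions. The bound on the expected maximum of subgaussian variables gives, conditionally,

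$$\mathbb E|\Gamma_w(\theta_w)|\le A_0\sqrt{(n_w+1)/m},$$

with $A_0$ universal.

Average over $w$ using Jensen's inequality. If the learner succeeds with probability at least $2/3$ for every choice of the $\theta_w$, then (13) yields

$$\tfrac23\varepsilon\kappa\le A_0\sqrt{(n/M+1)/m}.$$

For large $C$ this forces $n\ge c_0mM$, with $c_0=c_0(\varepsilon,\eta)>0$. Finally, $m\ge\kappa R^2/(2\lambda)=\kappa R^2\beta/(8\varepsilon C)$. Hence $n\ge R^2\beta e^{(1-6\kappa)C}$ for large $C$. □

**Remark 2.** Theorem 2 covers every subfamily of $\Pi_T$. The upper bound of Theorem 3 therefore survives hardware restrictions, such as single-feature sensors or a limit of two rounds, imposed on both the learner and the benchmark. The proof needs only that a policy may stop early and guess.

**Remark 3.** Taking $\Delta=0$ gives a second form of the lower bound. When the labelling rule is unknown, the same number of examples is needed even if the learned classifier may read $X$ without noise and free of charge.

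## 5. Special Cases

In this section $\varepsilon$ is fixed and $C\to\infty$.

**Arbitrary bounded data.** Take $\sigma=R$, so that every distribution on the ball is admissible. Then $C=R\sqrt{\beta/(8\varepsilon)}$, and the prefactor $R^2\beta$ is polynomial in $C$. Theorem 3 gives

$$\log\sup_d n^*=(1+o(1))\,R\sqrt{\frac\beta{8\varepsilon}}.$$

No margin, smoothness or parametric assumption is involved.

**Standardized features.** Take $\sigma=1$ and $R=\sqrt d$. This includes independent features in $[-1,1]$ with arbitrary labels. For every fixed $\eta>0$, once $\beta$ is large and $d$ exceeds a suitable power of $\beta$,

$$d\,e^{(1-\eta)\beta/(4\varepsilon)}\le n^*\le d\,e^{(1+\eta)\beta/(4\varepsilon)}.$$

Without a budget, learning arbitrary labels on $\{-1,1\}^d$ takes on the order of $2^d$ examples. With any fixed budget, a number linear in $d$ is enough.

**A known linear classifier.** Return to the example of Section 2, where the classifier is given and only the distribution is unknown. Theorem 3 shows that knowing the classifier does not lower the worst-case exponent. Its score may be expensive to measure while other features predict it cheaply, and finding those features is as hard as the general problem.

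## 6. Conclusion

An acquisition budget makes the class of all adaptive sensing policies learnable. Under Gaussian noise, the exponent of the sample complexity is the capacity of adaptive linear sensing, evaluated at energy $\beta/(2\varepsilon)$. That is the energy available when the whole budget is spent on a $2\varepsilon$ fraction of the samples, the smallest fraction on which correct answers beat guessing by $\varepsilon$.

Two questions remain open:

- Our learner solves a control problem for the empirical distribution, and we make no claim about its running time. It would be useful to know when the same sample size can be reached efficiently.
- Our lower bound uses sensors that mix features. If features are bounded and must be measured one at a time, do $e^{O(\beta/\varepsilon)}\log d$ examples suffice for fixed $\varepsilon$?
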